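\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}

\title{\textbf{Short Proofs of Robustness for $2^2$ Experiments with Binary Response}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much $D$-efficiency a $2^2$ design for a binary response can lose when the four variances are only known to lie in an interval. Yang, Mandal and Majumdar (2010) located the worst cases, showed that the uniform design is the unique minimax design, and computed its maximum loss. We give short, self-contained proofs of these results. The worst cases are found by comparing two affine functions of one variable. The minimax property follows, independently, by averaging over four cyclic shifts.
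\end{abstract}

\section{Introduction}

\noindent We consider the allocation of units to the four cells of a $2^2$ experiment, when the response is binary and follows a main-effects generalized linear model. The $D$-optimal allocation depends on four unknown variances, so it has to be computed from a guess. Mandal, Yang and Majumdar (2010) solved this local problem in special cases, and Tong, Volkmer and Yang (2013) solved it in general. The cost of a wrong guess was analyzed by Yang, Mandal and Majumdar (2010), referred to below as YMM. Their main results are that, for variances in an interval $[a,b]$, a design does worst at one of three explicit corners of $[a,b]^4$ (their Theorem 4.1), and that the uniform design alone minimizes the worst loss (their Theorem 4.2).

\bigskip\noindent YMM reach the three corners through two cases, a perturbation of the optimal design, and four further comparisons whose verification is left to the reader. They then derive the minimax property from this reduction, using the optimal designs at the corners, three polynomial inequalities, and a separate comparison with saturated designs. These are the only proofs we have seen. Our comparisons refer to the arXiv text of YMM, and not to the journal article of Yang, Mandal and Majumdar (2012) on the same subject.

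\bigskip\noindent Our proofs rest on two observations. First, suppose that a worst case has one variance strictly between $a$ and $b$. Then a single design with four support points has to stay optimal as that variance runs through $[a,b]$, which its first-order condition forbids. Second, cyclically shifting the variances does not change the best attainable determinant, and on average over the four shifts every other design is strictly worse than the uniform one. The second argument needs neither the worst cases nor any formula for a nonuniform optimal design. We also obtain the formula of YMM for the maximum loss of the uniform design (their Theorem 5.1), by a calculation that can be checked by hand. No result of the papers above is assumed.

\bigskip\noindent The tools are classical. Replacing a ratio by a difference at its extreme value is the basic device of fractional programming (Dinkelbach (1967)). A reduction to the endpoints of variance intervals appears, for three-arm clinical trials, in Dette, Trampisch and Hothorn (2007). Averaging over a group is standard in design theory (Pukelsheim (1993)), and Idais and Schwabe (2020) used invariance to show that the uniform design is maximin efficient in a two-factor gamma model. What is offered here is the way these ideas settle the statements of YMM, including their uniqueness assertions.

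\bigskip\noindent Section 2 fixes the notation and lists the facts we need about optimal designs. Section 3 contains the two main theorems, section 4 treats the loss of the uniform design, and section 5 has some closing remarks. The proofs are collected in the appendix.

\section{$D$-optimal $2^2$ Designs: Preliminary Setup}

\noindent A \emph{design} is a vector $\bp=(p_1,p_2,p_3,p_4)$ of nonnegative proportions with sum $1$. We call it \emph{positive} if every $p_i>0$, and write $\bu=(1/4,1/4,1/4,1/4)$ for the uniform design. The information matrix is $X'WX$, where $X$ has rows $(1,\pm1,\pm1)$, $W=\mathrm{diag}(w_1p_1,\ldots,w_4p_4)$, and $w_i>0$ is the information in one observation from cell $i$. Put $v_i=1/w_i$. Every $3\times3$ minor of $X$ is $\pm4$, so the Cauchy--Binet formula gives $|X'WX|=16w_1w_2w_3w_4L(\bv,\bp)$, where
\[
L(\bv,\bp)=\sum_{i=1}^4v_iq_i,\qquad q_i=\prod_{j\ne i}p_j .
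\]
Let $M(\bv)=\max_{\bp}L(\bv,\bp)$, and call a design \emph{optimal for} $\bv$ if it attains this maximum. The function $M$ is positive, continuous, symmetric in its arguments, and homogeneous of degree one. By the inequality of arithmetic and geometric means (AM--GM), whenever $\{i,j,k,l\}=\{1,2,3,4\}$,
\begin{equation}\label{amgm}
q_i\le q_i+q_j=(p_i+p_j)p_kp_l\le 1/27 .
\end{equation}
In particular $M(\bv)\le\sum_iv_i/27$.

\bigskip\noindent The next two statements are essentially due to Mandal, Yang and Majumdar (2010). We prove them in the appendix, borrowing their use of (\ref{amgm}) for part (iii).

\begin{lemma}\label{basic}
Let $\bp$ be optimal for $\bv$, and let $\{i,j,k,l\}=\{1,2,3,4\}$.
\begin{itemize}
\item[{\bf (i)}] If $v_i=v_j$, then $p_i=p_j$.
\item[{\bf (ii)}] If $\bp$ is positive, then
\begin{equation}\label{foc}
(p_i-p_j)(v_kp_l+v_lp_k)=(v_j-v_i)p_kp_l .
\end{equation}
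\item[{\bf (iii)}] If $v_i\ge v_j+v_k+v_l$, then $p_i=0$ and $p_j=p_k=p_l=1/3$. Otherwise $p_i>0$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{value}
$M(x,1,1,1)$ equals $4/(9-x)^2$ for $0<x\le3$, and $x/27$ for $x\ge3$.
\end{corollary}

\section{Robustness for $2^2$ Designs}

\noindent Let $\bv_t$ be the true vector, $\bv_c$ the assumed one, and $\bp_c$ an optimal design for $\bv_c$. The relative loss of $D$-efficiency from using $\bp_c$ is
\[
R(t,c)=1-Q(\bv_t,\bp_c)^{1/3},\qquad\text{where}\quad Q(\bv,\bp)=\frac{L(\bv,\bp)}{M(\bv)} .
\]
Multiplying $\bv$ by a positive constant does not change $Q$. For any design $\bp$, let $R_{\max}(\bp)$ be the supremum of $1-Q(\bv_t,\bp)^{1/3}$ over the allowed range of $\bv_t$, and write $R_{\max}(c)=R_{\max}(\bp_c)$. Unless stated otherwise the range is $[a,b]^4$ with $0<a\le b$, and then the supremum is attained. We put $\theta=b/a$.

\subsection{Worst cases for a chosen design}

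\noindent The following lemma replaces the case analysis of YMM.

\begin{lemma}\label{corner}
Let $\bp$ be a positive design. If $\bv$ minimizes $Q(\cdot,\bp)$ on $[a,b]^4$, then every $v_i$ equals $a$ or $b$.
\end{lemma}

\begin{theorem}\label{worst}
Label the cells so that $a\le v_{c1}\le v_{c2}\le v_{c3}\le v_{c4}\le b$.
\begin{itemize}
\item[{\bf (i)}] If $v_{c4}\ge v_{c1}+v_{c2}+v_{c3}$, then $\theta\ge3$,
\[
R_{\max}(c)=1-\frac1{3\theta}\left(\frac{9\theta-1}{2}\right)^{2/3},
\]
and $(b,b,b,a)$ is the only $\bv_t$ with this loss.
\item[{\bf (ii)}] If $v_{c4}<v_{c1}+v_{c2}+v_{c3}$, then every $\bv_t$ with $R(t,c)=R_{\max}(c)$ is one of
\[
(b,a,a,a),\qquad(b,b,a,a),\qquad(b,b,b,a),
\]
up to permuting cells that have equal assumed values.
\end{itemize}
\end{theorem}

\noindent The last clause of (ii) is left implicit in YMM. It is empty when the $v_{ci}$ are distinct, and it cannot be dropped in general: if $\bp_c=\bu$, every permutation of a worst case is again a worst case. For variances with no upper bound we recover Corollary 4.1 of YMM.

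\begin{corollary}\label{unbounded}
Let $a\le v_{c1}\le\cdots\le v_{c4}$, and let $\bv_t$ range over $[a,\infty)^4$. Then $R_{\max}(c)=1$ if $v_{c4}\ge v_{c1}+v_{c2}+v_{c3}$, and $R_{\max}(c)=1-3(p_{c2}p_{c3}p_{c4})^{1/3}$ otherwise.
\end{corollary}

\subsection{The most robust design}

\noindent For a design $\bp$, put $s(\bp)=16(q_1+q_2+q_3+q_4)$. The minimax theorem comes with a quantitative bound.

\begin{theorem}\label{minimax}
Let $\bv_t$ range over $[a,b]^4$ or over $[a,\infty)^4$. Every design $\bp$ satisfies
\begin{equation}\label{quant}
1-R_{\max}(\bp)\le s(\bp)^{1/3}\,\bigl(1-R_{\max}(\bu)\bigr),
\end{equation}
and $s(\bp)<1$ unless $\bp=\bu$. Consequently, as $\bv_c$ varies over the same range, $R_{\max}(c)$ is smallest exactly when $\bp_c=\bu$.
\end{theorem}

\section{Robustness of Uniform Design}

\noindent It remains to evaluate the minimax loss. Note that $\theta$ is also the ratio of the upper and lower bounds on the $w_i$. Let $\rho=\sqrt{\theta^2-\theta+1}$ and
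\[
P(x)=x^6+100x^5-1506x^4+596x^3+3561x^2-5184x+3456 .
\]

\begin{theorem}\label{uniform}
The polynomial $P$ has exactly one root $\theta_*$ in $(1,3)$. It is the third smallest real root, and $\theta_*\approx1.32$. The maximum loss of the uniform design over $[a,b]^4$ is
\[
R_{\max}(\bu)=
\begin{cases}
1-\frac34\left(1+\frac3\theta\right)^{1/3}, & \theta\ge3,\\[4pt]
1-\frac18\left(2(\theta+3)(9-\theta)^2\right)^{1/3}, & \theta_*\le\theta<3,\\[4pt]
1-\frac32\left(\frac{(\theta+1)(\theta-1)^2}{(2\theta-1-\rho)(\theta-2+\rho)(\theta+1+\rho)}\right)^{1/3}, & 1<\theta<\theta_*,\\[4pt]
0, & \theta=1.
\end{cases}
\]
\end{theorem}

\noindent For example, if $0.05\le w_i\le0.25$, then $\theta=5$. The uniform design loses at most about $12.3\%$, whereas the three-point design in Theorem \ref{worst}(i) can lose about $47.7\%$.

\section{Discussion}

\noindent Since $L(\cdot,\bp)$ is linear and $M$ is convex, it is immediate that \emph{some} corner of the box is a worst case. Convexity alone does not show that \emph{only} corners are, because $M$ is linear along rays and on each region $v_i\ge v_j+v_k+v_l$. Identity (\ref{foc}) supplies the missing strictness.

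\bigskip\noindent The proof of Theorem \ref{minimax} uses nothing about the range of $\bv_t$ except that it is closed under cyclic shifts. The uniform design is therefore the unique minimax design for every nonempty range with this property.

\bigskip
\begin{center}{\large\bf Appendix}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{\emph{1. Proof of Lemma \ref{basic} and Corollary \ref{value}}}

\bigskip\noindent Write $L=p_ip_jC+(v_ip_j+v_jp_i)p_kp_l$ with $C=v_kp_l+v_lp_k$. At an optimum $L>0$, so at most one proportion vanishes and $C>0$. Moving mass from cell $j$ to cell $i$ cannot increase $L$. Hence
\begin{equation}\label{move}
(p_j-p_i)C+(v_j-v_i)p_kp_l\le0\qquad\text{whenever }p_j>0 .
\end{equation}
If $v_i=v_j$, this excludes $p_j>p_i$, and symmetry gives (i). If $\bp$ is positive, (\ref{move}) also holds with $i$ and $j$ interchanged, which gives (ii).

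\bigskip\noindent For (iii), suppose $p_i=0$. Then $L=v_ip_jp_kp_l$, so $p_j=p_k=p_l=1/3$, and (\ref{move}) reads $v_j+v_k+v_l\le v_i$. Conversely, if $v_j+v_k+v_l\le v_i$, then by (\ref{amgm}) every design satisfies
\[
L=\sum_{m\ne i}v_m(q_m+q_i)+(v_i-v_j-v_k-v_l)q_i\le v_i/27 .
\]
The stated design attains this bound. Equality requires equality in (\ref{amgm}) for all three sums $q_m+q_i$, and this forces $p_j=p_k=p_l=1/3$.

\bigskip\noindent For the corollary, (i) lets us take $\bp=(1-3y,y,y,y)$ with $0\le y\le1/3$. Then $L=y^2(3-(9-x)y)$, which is largest at $y=2/(9-x)$ if $x\le3$, and at $y=1/3$ if $x\ge3$. \hfill$\Box$

\bigskip\noindent\textbf{\emph{2. Proof of Lemma \ref{corner}}}

\bigskip\noindent Suppose, say, that $a<v_1<b$. Let $\lambda=Q(\bv,\bp)>0$, let $\br$ be optimal for $\bv$, and put $\bv(x)=(x,v_2,v_3,v_4)$. Since $\lambda$ is the minimum of $Q(\cdot,\bp)$,
\[
L(\bv(x),\bp)\ \ge\ \lambda M(\bv(x))\ \ge\ \lambda L(\bv(x),\br)\qquad(a\le x\le b).
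\]
The outer terms are affine in $x$ and agree at the interior point $x=v_1$, so they are identical. Thus $\br$ is optimal for every $\bv(x)$ with $a\le x\le b$.

\bigskip\noindent The left term has positive slope and positive intercept, hence so has
\[
L(\bv(x),\br)=x\,r_2r_3r_4+r_1(v_2r_3r_4+v_3r_2r_4+v_4r_2r_3).
\]
Therefore $\br$ is positive, and (\ref{foc}) gives
\[
(r_1-r_2)(v_3r_4+v_4r_3)=(v_2-x)r_3r_4\qquad\text{for all }x\in[a,b].
\]
The right side varies with $x$ and the left side does not, a contradiction. \hfill$\Box$

\bigskip\noindent\textbf{\emph{3. Proof of Theorem \ref{worst} and Corollary \ref{unbounded}}}

\bigskip\noindent We write $\bv$ for $\bv_t$ and $\bp$ for $\bp_c$.

\bigskip\noindent (i) Here $b\ge3a$, and $\bp=(1/3,1/3,1/3,0)$ by Lemma \ref{basic}(iii). So $Q(\bv,\bp)=1/(27M(\mathbf x))$ with $\mathbf x=\bv/v_4$. Coordinatewise $\mathbf x\le\mathbf y:=(\theta,\theta,\theta,1)$, and $\mathbf x=\mathbf y$ only for $\bv=(b,b,b,a)$. If $\br$ is optimal for $\mathbf x$, then
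\[
M(\mathbf x)=L(\mathbf x,\br)\le L(\mathbf y,\br)\le M(\mathbf y).
\]
Equality in the last step makes $\br$ optimal for $\mathbf y$, hence positive by Lemma \ref{basic}(iii). Equality in the middle step then forces $\mathbf x=\mathbf y$. So $(b,b,b,a)$ is the only worst case. The loss follows from Corollary \ref{value}, which gives $M(\mathbf y)=\theta M(1/\theta,1,1,1)=4\theta^3/(9\theta-1)^2$.

\bigskip\noindent (ii) We may assume $a<b$. By Lemma \ref{basic}(iii), $\bp$ is positive, so any worst case $\bv$ lies in $\{a,b\}^4$ by Lemma \ref{corner}. It is not constant, since otherwise rescaling it would give a worst case inside the box.

\bigskip\noindent Let $v_{ci}<v_{cj}$. Then $p_i>p_j$ by (\ref{foc}), so $q_i<q_j$. Interchanging $v_i$ and $v_j$ preserves $M$ and adds $(v_j-v_i)(q_i-q_j)$ to $L$. This cannot be negative at a worst case, so $v_i\ge v_j$. Thus $\bv$ is nonincreasing once cells with equal assumed values are suitably ordered, and it is one of the three listed vectors.

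\bigskip\noindent For the corollary, the first assertion follows from (i) as $b\to\infty$. In the second case $q_1$ is the smallest $q_i$, by (\ref{foc}). Hence $L(\bv,\bp)\ge q_1\sum_iv_i\ge27q_1M(\bv)$. On the other hand, Corollary \ref{value} shows that $Q((ax,a,a,a),\bp)\to27q_1$ as $x\to\infty$. \hfill$\Box$

\bigskip\noindent\textbf{\emph{4. Proof of Theorem \ref{minimax}}}

\bigskip\noindent By Lemma \ref{basic}(i), $\bu$ is the only optimal design for a constant vector. So $\bu$ occurs as a $\bp_c$, and $s(\bp)=16L((1,1,1,1),\bp)<1$ for $\bp\ne\bu$.

\bigskip\noindent Fix $\bv$ in the range. Its cyclic shifts $\bv^{(1)},\ldots,\bv^{(4)}$ are also in the range and have the same value of $M$. Each $v_i$ visits each position once, so
\[
\frac14\sum_{k=1}^4Q(\bv^{(k)},\bp)=\frac{(\sum_iv_i)(\sum_jq_j)}{4M(\bv)}=s(\bp)\,\frac{\sum_iv_i}{64M(\bv)}=s(\bp)\,Q(\bv,\bu).
\]
Hence $\inf Q(\cdot,\bp)\le s(\bp)\inf Q(\cdot,\bu)$, which is (\ref{quant}). Finally $\inf Q(\cdot,\bu)\ge27/64>0$, because $M(\bv)\le\sum_iv_i/27$. So $R_{\max}(\bp)>R_{\max}(\bu)$ for $\bp\ne\bu$. \hfill$\Box$

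\bigskip\noindent\textbf{\emph{5. Proof of Theorem \ref{uniform}}}

\bigskip\noindent The case $\theta=1$ is clear. Let $\theta>1$ and rescale so that $[a,b]=[1,\theta]$. Let $G_k$ be the value of $\sum_iv_i/M(\bv)$ when $k$ coordinates equal $\theta$ and the others equal $1$. By Theorem \ref{worst}(ii),
\begin{equation}\label{three}
R_{\max}(\bu)=1-\tfrac14\min\{G_1,G_2,G_3\}^{1/3}.
\end{equation}
Put $g(x)=(x+3)(9-x)^2/4=64-(x-1)^2(13-x)/4$. By Corollary \ref{value}, $G_3=g(1/\theta)$, while $G_1=g(\theta)$ for $\theta\le3$ and $G_1=27(1+3/\theta)$ for $\theta\ge3$.

\bigskip\noindent\emph{Case 1: $\theta\ge3$.} Here $G_1\le54$ and $G_3>64-13/4>54$. By (\ref{amgm}), $M(\theta,\theta,1,1)\le(\theta+1)/27$, so $G_2\ge54$. The minimum is $G_1$.

\bigskip\noindent\emph{Case 2: $1<\theta<3$.} We can discard $G_3$, since
\[
4(G_3-G_1)=(\theta-1)^2(1-\theta^{-2})(13-\theta-\theta^{-1})>0 .
\]
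We have $G_2=2(\theta+1)/m$ with $m=M(\theta,\theta,1,1)$. By Lemma \ref{basic}(i) we may take $\bp=(z,z,1-z,1-z)/2$, for which $4L=z(1-z)(\theta-(\theta-1)z)$. This cubic is largest on $[0,1]$ at its smaller critical point $z=(2\theta-1-\rho)/(3(\theta-1))$. Thus, with $A=(\theta+1)(2\theta-1)(\theta-2)$,
\begin{equation}\label{m}
108(\theta-1)^2m=(2\theta-1-\rho)(\theta-2+\rho)(\theta+1+\rho)=A+2\rho^3 .
\end{equation}
Since $4\rho^6=A^2+27\theta^2(\theta-1)^2$, the number $m$ is a root of
\[
F(x)=432(\theta-1)^2x^2-8Ax-\theta^2,
\]
whose other root is negative. Put $B=4G_1=\theta^3-15\theta^2+27\theta+243$ and $\mu=8(\theta+1)/B>0$. Then $G_1-G_2$ has the sign of $m-\mu$, and hence of
\begin{align*}
-B^2F(\mu)&=B\left[\theta^2B+64(\theta+1)A\right]-27648(\theta^2-1)^2\\
&=(\theta-1)^2\left[B(\theta^3+115\theta^2+192\theta+128)-27648(\theta+1)^2\right]\\
&=(\theta-1)^2P(\theta).
\end{align*}
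The coefficients of
\[
P(1+x)=x^6+106x^5-991x^4-4408x^3-2672x^2-1792x+1024
\]
change sign twice, so by Descartes' rule $P$ has at most two roots above $1$. As $P(1)>0>P(3)$ and $P(x)\to\infty$, exactly one root $\theta_*$ lies in $(1,3)$, and $P$ changes sign there. The minimum is therefore $G_2$ for $1<\theta<\theta_*$, and $G_1$ for $\theta_*\le\theta<3$. Substituting in (\ref{three}), with $m$ from (\ref{m}), gives the stated formulas.

\bigskip\noindent It remains to identify $\theta_*$. On $[0,1]$ we have $P(x)\ge3561x^2-5184x+1950>0$, the discriminant being negative. Descartes' rule allows at most two negative roots, and there are two because $P(-3)<0<P(0)$. So $\theta_*$ is the third real root, and $P(1.32)>0>P(1.325)$ locates it. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Dette, H., Trampisch, M. and Hothorn, L. A. (2007). Robust designs in non-inferiority three arm clinical trials with presence of heteroscedasticity. Technical report, Universit\"at Dortmund.
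\item Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science}, \textbf{13}, 492--498.
\item Idais, O. and Schwabe, R. (2020). In- and equivariance for optimal designs in generalized linear models: the gamma model. arXiv:2011.09745.
\item Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557.
\item Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley, New York.
\item Tong, L., Volkmer, H. W. and Yang, J. (2013). Analytic solutions for D-optimal factorial designs under generalized linear models. arXiv:1306.5289.
\item Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.
\item Yang, J., Mandal, A. and Majumdar, D. (2012). Optimal designs for two-level factorial experiments with binary response. \emph{Statistica Sinica}, \textbf{22}, 885--907.
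\end{list}

\end{document}
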